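\documentclass[english,abstracton]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\ac}{\mathrm{ac}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{One bit per sample determines the singular part of an ergodic Gaussian sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Bussgang's identity without joint normality,\\ and the classification of mixing Gaussian sequences}
\maketitle

\begin{abstract}
Let $X=(X_n)_{n\in\Z}$ be a centered stationary Gaussian sequence whose spectral measure has no atoms. Price's theorem describes the correlations of the output $(g(X_n))_n$ of a nonlinearity $g$. We ask what this output reveals about $X$ itself, and prove that for every nonconstant monotone $g$ it almost surely determines the component of $X$ with singular spectrum. In particular, the signs of the $X_n$ determine $X$ if and only if the spectral measure is singular. Earlier results needed further assumptions, such as simplicity of the spectrum of the shift.

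The main tool is a version of Bussgang's identity that does not require joint normality: if $X$ is mixing and $Z$ is a Gaussian sequence with singular spectrum, then under every stationary coupling the regression of $Z$ on $X$ is linear. Combined with Ornstein's theorems, this also classifies mixing Gaussian sequences up to measure-theoretic isomorphism. Two of them are isomorphic exactly when the singular parts of their spectral measures are equivalent and the absolutely continuous parts are both zero or both nonzero.
\end{abstract}

\section{Introduction}

We begin by stating our three theorems, which are proved in Sections~\ref{sec:coupling} and~\ref{sec:recovery}, and then explain what they say about nonlinear devices and about Gaussian dynamical systems. Section~\ref{sec:comparison} places them among the known results. Section~\ref{sec:example} exhibits a sequence that is determined by its signs, although no linear filter recovers any component of it.

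\subsection{Our results}

By a \emph{Gaussian sequence} we mean a real, centered, stationary Gaussian process indexed by $\Z$. The sequence called $X$ is always normalized by $\E X_0^2=1$. Its \emph{spectral measure} is the symmetric measure $\mu$ on $\T=\R/2\pi\Z$ with
\[
 r(n):=\E[X_nX_0]=\int_\T e^{inx}\,d\mu(x).
\]
Recall that $X$ is ergodic if and only if $\mu$ has no atoms, and \emph{mixing} if and only if $r(n)\to0$; see \cite[Chapter~14]{CFS}.

Let $H(X)$ be the closed real linear span of the $X_n$ in $L^2$. The correspondence $X_n\leftrightarrow e^{inx}$ identifies $H(X)$ isometrically with the functions $a\in L^2(\mu)$ that satisfy $a(-x)=\overline{a(x)}$. For a symmetric Borel set $E\subset\T$, let $X^E_n\in H(X)$ correspond to $1_E(x)e^{inx}$. Thus $X^E$ is the output of the ideal filter with pass band $E$.

Write $\mu=\mu_\s+\mu_\ac$ for the decomposition into singular and absolutely continuous parts with respect to Lebesgue measure, and choose a symmetric Lebesgue null set $S$ that carries $\mu_\s$. We call $X^\s:=X^S$ the \emph{singular part} of $X$. The sequences $X^\s$ and $X^\ac:=X-X^\s$ are independent, with spectral measures $\mu_\s$ and $\mu_\ac$.

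Finally, a sequence $Y$ \emph{determines} a sequence $Z$ if each $Z_n$ agrees almost surely with a measurable function of $Y$. This function may depend on the joint law, which is regarded as known.

\begin{thm}[Recovery from a monotone nonlinearity]\label{thm:main}
Let $X$ be a Gaussian sequence whose spectral measure $\mu$ has no atoms, and let $g:\R\to\R$ be monotone and nonconstant. Then $(g(X_n))_{n\in\Z}$ determines $X^\s$.

Moreover, $(\sgn X_n)_{n\in\Z}$ determines $X$ if and only if $\mu$ is singular.
\end{thm}

Atoms have to be excluded, since the signs of a Gaussian sinusoid do not reveal its amplitude.

For jointly normal centered variables with $\E X_0^2=1$, Bussgang's identity \cite{Bussgang} states that
\begin{equation}\label{eq:bussgang}
 \E[Z_0\,g(X_0)]=\E[Z_0X_0]\cdot\E[X_0\,g(X_0)]\qquad\text{whenever } g(X_0)\in L^2 .
\end{equation}
It is the simplest instance of Price's theorem \cite{Price,Voigtlaender}. Our main tool shows that joint normality can be replaced by assumptions on the two sequences separately.

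\begin{thm}[Bussgang's identity without joint normality]\label{thm:coupling}
Let $(X_n,Z_n)_{n\in\Z}$ be strictly stationary. Assume that $X$ is a mixing Gaussian sequence and that $Z$ is a Gaussian sequence with singular spectral measure. Then
\[
 \E[Z_0\mid X]\in H(X).
\]
In particular, Equation~\eqref{eq:bussgang} holds.
\end{thm}

\begin{rem}
Neither assumption can simply be omitted. Put $Z_n=X_n$ if $|X_n|>1$ and $Z_n=-X_n$ otherwise. Then $Z$ is Gaussian both when $X$ is white noise and when $X$ is constant in time, and the regression is not linear.
\end{rem}

For mixing sequences we can also treat nonlinearities that are not monotone and that have memory. Let $T$ denote the shift on $\R^\Z$.

\begin{thm}[Arbitrary nonlinearities]\label{thm:general}
Let $X$ be a mixing Gaussian sequence, let $g:\R^\Z\to\R$ be measurable, and put $Y_n=g(T^nX)$.
\begin{enumerate}
\item[(a)] There is a symmetric Borel set $E\subset S$ with $\E[X^\s_0\mid Y]=X^E_0$.
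\item[(b)] If $g$ depends on finitely many coordinates, then $\E[X_0\mid Y]=0$ or $Y$ determines $X^\s$.
\end{enumerate}
\end{thm}

For example, $(g(X_n))_n$ determines the singular part of a mixing sequence for every bounded measurable $g:\R\to\R$ with $\E[X_0\,g(X_0)]\neq0$. Even functions fall under the first alternative in (b), and we do not decide what they determine.

\subsection{Relevance of the results}

The correlation analysis of a nonlinear device splits its output into a multiple of the input and an uncorrelated distortion. Wherever the spectra of these two terms overlap, a linear receiver makes an error. Theorems~\ref{thm:main} and~\ref{thm:general}(b) say that, under their assumptions, \emph{this error can be removed completely on the singular part of the spectrum}, however large the overlap is. Indeed, if $Y$ determines $X^\s$, then the estimates $\E[X_0^\s\mid Y_{-n},\dots,Y_n]$ converge to $X_0^\s$ almost surely and in $L^2$, by martingale convergence.

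A second application concerns devices whose output is again Gaussian. A stationary sequence $X'$ is a \emph{factor} of $X$ if it has the law of $(g(T^nX))_n$ for some measurable $g:\R^\Z\to\R$. It is \emph{isomorphic} to $X$ if $g$ can be chosen so that this output determines $X$.

\begin{cor}[Classification of mixing Gaussian sequences]\label{cor:iso}
Let $X$ and $X'$ be Gaussian sequences with spectral measures $\mu$ and $\mu'$, and assume that $X$ is mixing.
\begin{enumerate}
\item[(a)] $X'$ is a factor of $X$ if and only if $\mu'_\s\ll\mu_\s$ and, in addition, $\mu'_\ac=0$ or $\mu_\ac\neq0$.
\item[(b)] $X'$ is isomorphic to $X$ if and only if $\mu'_\s$ and $\mu_\s$ are equivalent and $\mu_\ac,\mu'_\ac$ are both zero or both nonzero.
\item[(c)] If $\mu$ is singular and $(g(T^nX))_n$ is a Gaussian sequence, then $g(X)\in H(X)$. That is, the device is a linear filter.
\end{enumerate}
\end{cor}

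\section{Comparison with the classical results}\label{sec:comparison}

The correlations of clipped Gaussian noise were computed by Van Vleck \cite{VanVleck}. General nonlinearities were treated by Bussgang \cite{Bussgang} and Price \cite{Price}. Voigtlaender \cite{Voigtlaender}, whose paper is our starting point, proved Price's theorem for all tempered distributions and applied it to clipping. All of these results assume joint normality, and Brown \cite{Brown} showed that Price's identities characterize it.

Recovery of a signal from its signs has mostly been studied in continuous time, where the zero crossings supply exact linear equations; see \cite{Good,BarDavid,Logan}. In discrete time one observes only inequalities, and there is an obstruction from entropy. We will use the following two classical facts.
\begin{enumerate}
\item[(E1)] A Gaussian sequence has Kolmogorov--Sinai entropy $0$ if its spectral measure is singular, and entropy $\infty$ otherwise; see \cite{delaRue}.
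\item[(E2)] Nontrivial factors of Bernoulli shifts are Bernoulli, and Bernoulli shifts of equal entropy, finite or infinite, are isomorphic \cite{Ornstein}. A Gaussian sequence with absolutely continuous spectral measure is a moving average of white noise. Hence all nonzero sequences of this kind are isomorphic.
\end{enumerate}
By (E1), finitely many bits per sample can determine $X$ only if $\mu$ is singular. Conversely, if $\mu$ is singular and has no atoms, then Krieger's theorem \cite{Krieger} gives \emph{some} binary stationary coding that determines $X$. It says nothing about a prescribed coding such as the sign.

The closest result to Theorem~\ref{thm:main} that we know is due to Iwanik, Lema\'nczyk, de la Rue and de Sam Lazaro \cite{ILRS}. They proved that the signs determine $X$ when the shift has simple spectrum on the whole $L^2$ space of the process. Isomorphisms between such systems were studied by Newton \cite{Newton}. Lema\'nczyk, Parreau and Thouvenot \cite{LPT} described factors and isomorphisms for the larger class of Gaussian systems whose ergodic self-joinings are all Gaussian. The available arguments have two limitations.
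\begin{itemize}
\item The spectral argument needs $\mu\perp\mu^{*k}$ for all $k\ge2$, which holds when the spectrum is simple. In that case $H(X)$ is a spectral subspace of the shift, so a linear filter separates the input from the distortion. A singular measure can, however, be absolutely continuous with respect to one of its convolution powers.
\item A mixing Gaussian sequence with singular spectrum can have ergodic self-joinings that are not Gaussian. For the same reason, the conclusion of Theorem~\ref{thm:coupling} cannot be improved to joint normality.
\end{itemize}
Both difficulties occur in the example of Section~\ref{sec:example}. Our proof avoids them by counting dimensions as well as comparing spectra.

We finish the section by deriving the classification from Theorem~\ref{thm:coupling}.

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Suppose that $X'_n=g(T^nX)$, and let $Z=(X')^\s$. The pair $(X,Z)$ is stationary and $Z_0$ is a function of $X$, so Theorem~\ref{thm:coupling} gives $Z_0\in H(X)$. Thus $\mu'_\s=|a|^2\mu$ for some $a\in L^2(\mu)$. Since $\mu'_\s$ is singular, we get $\mu'_\s\ll\mu_\s$.

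Entropy does not increase under factors. By (E1), $\mu_\ac=0$ therefore implies $\mu'_\ac=0$, and then $g(X)=Z_0\in H(X)$. This proves (c) and the necessity in (a). A sequence isomorphic to $X$ is mixing, so exchanging the roles of $X$ and $X'$ gives the necessity in (b).

For the converses, note that $X$ is isomorphic to the independent pair $(X^\s,X^\ac)$, and likewise for $X'$. If $\mu'_\s\ll\mu_\s$, then the filter $(d\mu'_\s/d\mu_\s)^{1/2}$ turns $X^\s$ into a copy of $(X')^\s$. This filter is invertible when the two measures are equivalent. The absolutely continuous parts are handled by (E2).
\end{proof}

\section{An example in which linear recovery fails}\label{sec:example}

For a sequence $c=(c_j)_{j\ge1}$ in $[0,1/4]$, let $\pi_c$ be the Riesz product
\[
 d\pi_c(x)=\prod_{j\ge1}\bigl(1+2c_j\cos(4^jx)\bigr)\,\frac{dx}{2\pi}.
\]
Its Fourier coefficient at a finite sum $\sum_j\epsilon_j4^j$ with $\epsilon_j\in\{-1,0,1\}$ is $\prod_jc_j^{|\epsilon_j|}$, and its other coefficients vanish. Hence $\pi_c^{*3}=\pi_{c^3}$, and the coefficients tend to zero if $c_j\to0$. Changing finitely many $c_j$ gives an equivalent measure. On the other hand, $\pi_c\perp\pi_{c'}$ if $\sum_j(c_j-c'_j)^2=\infty$; see \cite{Peyriere}. Taking $c'=0$ gives Zygmund's criterion for singularity.

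For $i\ge0$, let $\mu_i$ be the Riesz product with $c_j=\min\{1/4,\ j^{-3^{-i}/2}\}$. These measures are singular and mutually singular, and $\mu_{i+1}^{*3}$ is equivalent to $\mu_i$. Let $X$ and $X'$ have the spectral measures
\[
 \mu=\sum_{i\ge0}2^{-i-1}\mu_i\qquad\text{and}\qquad\mu'=\sum_{i\ge1}2^{-i}\mu_i .
\]
Both sequences are mixing and have singular spectrum, and
\begin{equation}\label{eq:overlap}
 \mu'\ll\mu\ll(\mu')^{*3}\ll\mu^{*3}.
\end{equation}

By Theorem~\ref{thm:main}, the signs determine $X$. Nevertheless, \emph{their closed linear span contains no nonzero element of $H(X)$}. To see this, apply \cite[Corollary~2]{Voigtlaender} to $\sgn\otimes\sgn$, whose mixed derivative is $4\delta_0$. Integration gives the arcsine law $\E[\sgn X_n\sgn X_0]=\frac2\pi\arcsin r(n)$. The distortion $D_n=\sqrt{\pi/2}\,\sgn X_n-X_n$ is orthogonal to $H(X)$ and has covariance
\[
 \arcsin r(n)-r(n)=\tfrac16r(n)^3+\tfrac3{40}r(n)^5+\cdots.
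\]
Its spectral measure $\nu$ thus satisfies $\nu\ge\mu^{*3}/6$. If a filter $a\in L^2(\mu+\nu)$ applied to $X+D$ yields an element of $H(X)$, then $a=0$ almost everywhere for $\nu$. By \eqref{eq:overlap} the same holds for $\mu$, so this element is zero.

Next, $r(n)=0$ for odd $n$. If $\epsilon$ is an independent random sign, then $Z_n=\epsilon(-1)^nX_n$ has the law of $X$. The pair $(X,Z)$ is stationary and ergodic, being a factor of the product of a mixing system with a cycle of length two. It is not jointly normal, because $X_0$ and $Z_0$ are uncorrelated and have the same modulus. Thus $X$ lies outside the class studied in \cite{LPT}.

Finally, by \eqref{eq:overlap} the shifts of $X$ and $X'$ have the same maximal spectral type $\sum_k\mu^{*k}/k!$. Since $\mu_0\perp\mu'$, Corollary~\ref{cor:iso} shows that $X$ is not even a factor of $X'$.

\section{The proof of Theorem~\ref{thm:coupling}}\label{sec:coupling}

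We work in a long finite window and split $Z$ according to the size of the eigenvalues of its covariance matrix. For each piece of $Z$, we split $X$ at a much larger eigenvalue. The part of $X$ above this threshold has too few dimensions to predict the piece. The part below it contributes a distortion that is too widely spread to correlate with the piece. Both estimates can be summed over all pieces.

Let $h_k$ be the Hermite polynomials, normalized in $L^2(N(0,1))$. If $\xi,\eta$ are jointly normal standard variables with correlation $\alpha$, then
\begin{equation}\label{eq:mehler}
 \E[h_k(\eta)\mid\xi]=\alpha^kh_k(\xi)\qquad\text{and}\qquad\E[h_k(\xi)h_k(\eta)]=\alpha^k .
\end{equation}
For a Gaussian Hilbert space $H$, the variables $h_k(\xi)$ with $\xi\in H$ and $\|\xi\|_2=1$ span the $k$-th Wiener chaos. The space $L^2(\sigma(H))$ is the orthogonal sum of the chaoses of orders $k\ge0$, and the first chaos is $H$; see \cite{Janson}.

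We write $A\circ B$ for the entrywise product of matrices, $A^{\circ k}$ for entrywise powers, and $\|A\|_F$ for the Frobenius norm. For $A\succeq0$, the matrix $A_{\le t}$ is obtained from $A$ by replacing all eigenvalues greater than $t$ by zero.

Our first lemma is a standard mutual information bound of Donsker--Varadhan type; compare \cite{RussoZou}. Bounds of this kind are also summed over scales in \cite{AAV}, for a different purpose.

\begin{lem}\label{lem:info}
Let $Z\sim N(0,C)$ with $C\preceq sI$ and $s>0$, and let $W\sim N(0,I_d)$. The joint law of $(Z,W)$ is arbitrary. If $W^*\sim N(0,I_d)$ is independent of $(Z,W)$, then
\[
 \E\bigl|\E[Z\mid W+W^*]\bigr|^2\le s\,d\log2 .
\]
\end{lem}

\begin{proof}
Put $V=W+W^*$ and write $\E[Z\mid V]=m(V)$. Let $p$ and $q$ be the densities of $N(0,I_d)$ and $N(0,2I_d)$, and set
\[
 \Xi=\frac{\langle m(V),Z\rangle}{s}-\frac{|m(V)|^2}{2s}-\log\frac{p(W^*)}{q(V)} .
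\]
Given $(Z,W)$, the vector $V$ has density $p(\cdot-W)$. Hence
\[
 \E e^{\Xi}=\int q(v)\,\E\exp\Bigl(\frac{\langle m(v),Z\rangle}{s}-\frac{|m(v)|^2}{2s}\Bigr)\,dv\le1 .
\]
Jensen's inequality now gives $0\ge\E\,\Xi=\frac1{2s}\E|m(V)|^2-\frac d2\log2$.
\end{proof}

The next bound is the core of the paper. It holds for every joint law of the two vectors.

\begin{prop}\label{prop:finite}
Let $X\sim N(0,\Sigma)$ and $Z\sim N(0,\Theta)$ be random vectors in $\R^N$ on a common probability space, with $\Sigma_{nn}=\Theta_{nn}=1$ for all $n$. Let $0<\varepsilon\le1$, and suppose that each row of $\Sigma$ has at most $L$ entries of modulus greater than $\varepsilon$. Then for all $k\ge2$, $M>0$ and $b\in[-1,1]^N$,
\[
 \Bigl|\frac1N\sum_{n=1}^Nb_n\,\E[Z_nh_k(X_n)]\Bigr|
 \le 2^{k/2}\sqrt k\,\biggl(\sqrt{\frac{\tr\Theta_{\le M}}N}+\sqrt{\frac LM}+3\varepsilon^{1/3}\biggr).
\]
\end{prop}

\begin{proof}
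\emph{Step 1: Smoothing and splitting.}
Let $X^*$ be a copy of $X$ that is independent of $(X,Z)$. Put
\[
 \bar X=(X+X^*)/\sqrt2\sim N(0,\Sigma),\qquad F=\bigl(b_nh_k(\bar X_n)\bigr)_{n=1}^N .
\]
Then $\E|F|^2\le N$, and \eqref{eq:mehler} gives
\begin{equation}\label{eq:smooth}
 \sum_nb_n\E[Z_nh_k(X_n)]=2^{k/2}\,\E\langle Z,F\rangle .
\end{equation}

Set $s_\ell=2^\ell M$ and $K=\varepsilon^{-2/3}$. Let $P_0$ be the spectral projection of $\Theta$ for $[0,M]$, and for $\ell\ge1$ let $P_\ell$ be the one for $(s_{\ell-1},s_\ell]$. All sums over $\ell$ below run over $\ell\ge1$. Since $\tr\Theta=N$,
\begin{equation}\label{eq:theta}
 \sum_\ell\tr P_\ell\le\frac NM,\qquad\sum_\ell s_\ell\tr P_\ell\le2N .
\end{equation}

Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Let $\mathcal F_\ell$ be generated by the variables $\langle\bar X,e_i\rangle$ with $\lambda_i>Ks_\ell$, let $d_\ell$ be their number, and put $\Sigma_\ell=\Sigma_{\le Ks_\ell}$. Summing geometric series and using $\sum_i\lambda_i=N$, we obtain
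\begin{align}
 \sum_\ell s_\ell d_\ell&=\sum_i\ \sum_{\ell:\,s_\ell<\lambda_i/K}s_\ell\le\frac{2N}K,\label{eq:dims}\\
 \sum_\ell\frac{\|\Sigma_\ell\|_F^2}{s_\ell}&=\sum_i\lambda_i^2\sum_{\ell:\,s_\ell\ge\lambda_i/K}\frac1{s_\ell}\le2KN.\label{eq:frob}
\end{align}
With $F^\ell=\E[F\mid\mathcal F_\ell]$, we write
\begin{equation}\label{eq:split}
 \E\langle Z,F\rangle=\E\langle P_0Z,F\rangle+\sum_\ell\E\langle P_\ell Z,F^\ell\rangle+\sum_\ell\E\langle P_\ell Z,F-F^\ell\rangle .
\end{equation}
By the Cauchy--Schwarz inequality, the first term has modulus at most $(N\tr\Theta_{\le M})^{1/2}$.

\medskip\noindent
\emph{Step 2: The large eigenvalues of $\Sigma$.}
Let $m_\ell=\E[P_\ell Z\mid\mathcal F_\ell]$. Apply Lemma~\ref{lem:info} to $P_\ell Z$ and to $W=(\lambda_i^{-1/2}\langle X,e_i\rangle)_{\lambda_i>Ks_\ell}$, with $W^*$ formed from $X^*$ in the same way. This gives $\E|m_\ell|^2\le s_\ell d_\ell$.

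The vector $m_\ell$ is $\mathcal F_\ell$-measurable and lies in the range of $P_\ell$. Therefore
\[
 \E\langle P_\ell Z,F^\ell\rangle=\E\langle m_\ell,F\rangle=\E\langle m_\ell,P_\ell F\rangle .
\]
The $P_\ell$ have mutually orthogonal ranges, so \eqref{eq:dims} yields
\begin{equation}\label{eq:large}
 \sum_\ell|\E\langle P_\ell Z,F^\ell\rangle|
 \le\Bigl(\sum_\ell s_\ell d_\ell\Bigr)^{1/2}\Bigl(\sum_\ell\E|P_\ell F|^2\Bigr)^{1/2}\le N\sqrt{2/K}.
\end{equation}

\medskip\noindent
\emph{Step 3: The small eigenvalues of $\Sigma$.}
Let $B$ be the diagonal matrix with entries $b_n$. Two copies of $\bar X$ that are conditionally independent given $\mathcal F_\ell$ are jointly normal, with cross-covariance $\Sigma-\Sigma_\ell$. Thus \eqref{eq:mehler} shows that $F$ has covariance $B\Sigma^{\circ k}B$ and that $F^\ell$ has covariance $B(\Sigma-\Sigma_\ell)^{\circ k}B$. The covariance of $F-F^\ell$ is the difference of these two matrices.

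As in applications of Price's theorem, we interpolate between the covariances:
\[
 \Sigma^{\circ k}-(\Sigma-\Sigma_\ell)^{\circ k}
 =k\int_0^1\Sigma_\ell\circ(\Sigma-t\Sigma_\ell)^{\circ(k-1)}\,dt
 \preceq k\,\Sigma_\ell\circ\Sigma^{\circ(k-1)} .
\]
The inequality follows from the Schur product theorem, because $0\preceq\Sigma-t\Sigma_\ell\preceq\Sigma$. Taking the trace against $BP_\ell B\succeq0$ gives
\[
 \E|P_\ell(F-F^\ell)|^2\le k\sum_{n,n'}|(P_\ell)_{nn'}|\,|(\Sigma_\ell)_{nn'}|\,|\Sigma_{nn'}|^{k-1}.
\]
The entries of $\Sigma$ and $\Sigma_\ell$ have modulus at most $1$, and $2|(P_\ell)_{nn'}|\le(P_\ell)_{nn}+(P_\ell)_{n'n'}$. Hence the pairs with $|\Sigma_{nn'}|>\varepsilon$ contribute at most $L\tr P_\ell$ to the sum. Since $k\ge2$, the remaining pairs contribute at most $\varepsilon(\tr P_\ell)^{1/2}\|\Sigma_\ell\|_F$. By \eqref{eq:theta} and \eqref{eq:frob},
\[
 \sum_\ell(\tr P_\ell)^{1/2}\|\Sigma_\ell\|_F
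 \le\Bigl(\sum_\ell s_\ell\tr P_\ell\Bigr)^{1/2}\Bigl(\sum_\ell\frac{\|\Sigma_\ell\|_F^2}{s_\ell}\Bigr)^{1/2}\le2N\sqrt K .
\]
Consequently $\sum_\ell\E|P_\ell(F-F^\ell)|^2\le kN(L/M+2\varepsilon\sqrt K)$. Together with $\sum_\ell\E|P_\ell Z|^2\le N$, this gives
\begin{equation}\label{eq:small}
 \sum_\ell|\E\langle P_\ell Z,F-F^\ell\rangle|\le N\sqrt k\,\bigl(L/M+2\varepsilon\sqrt K\bigr)^{1/2}.
\end{equation}

Now insert \eqref{eq:large} and \eqref{eq:small} into \eqref{eq:split}. By the choice of $K$, both $\sqrt{2/K}$ and $(2\varepsilon\sqrt K)^{1/2}$ equal $\sqrt2\,\varepsilon^{1/3}$. The claim follows from \eqref{eq:smooth}.
\end{proof}

We now let the window grow. The weights $b_n$ will be needed for sequences that are not mixing.

\begin{lem}\label{lem:stationary}
Let $(b_n,\xi_n,Z_n)_{n\in\Z}$ be strictly stationary. Assume that $\xi$ is a mixing Gaussian sequence of variance one and that $Z$ is a Gaussian sequence with singular spectral measure. Assume also that $|b_0|\le1$, that $b$ is independent of $\xi$, and that $b$ is independent of $Z$. Then
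\[
 \E[b_0Z_0h_k(\xi_0)]=0\qquad\text{for all }k\ne1 .
\]
\end{lem}

\begin{proof}
The case $k=0$ follows from independence. Let $k\ge2$. We may assume $\E Z_0^2=1$. Let $\Theta$ be the covariance matrix of $(Z_1,\dots,Z_N)$.

We first show that $\tr\Theta_{\le M}=o(N)$ for each fixed $M$. For the unit vector $v_x=N^{-1/2}(e^{inx})_{n=1}^N$, the number $f_N(x)=\langle\Theta v_x,v_x\rangle$ is a Fej\'er mean of the spectral measure of $Z$. The Fej\'er means of a singular measure tend to zero Lebesgue almost everywhere \cite[Chapter~III]{Zygmund}. The function $\psi(t)=\min\{t,M\}$ is concave and bounded on $[0,\infty)$, so Jensen's inequality and dominated convergence give
\[
 \frac{\tr\Theta_{\le M}}N\le\frac{\tr\psi(\Theta)}N
 =\int_\T\langle\psi(\Theta)v_x,v_x\rangle\,\frac{dx}{2\pi}
 \le\int_\T\psi(f_N(x))\,\frac{dx}{2\pi}\longrightarrow0 .
\]

Fix $\varepsilon\in(0,1]$. Since $\xi$ is mixing, the number $L$ of integers $n$ with $|\E[\xi_n\xi_0]|>\varepsilon$ is finite. Conditioning on $b_1,\dots,b_N$ may change the joint law of $(\xi_n)_{n=1}^N$ and $(Z_n)_{n=1}^N$, but it changes neither marginal law. Proposition~\ref{prop:finite} therefore applies to the conditional law. Averaging over $b$, using stationarity and letting $N\to\infty$, we get
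\[
 |\E[b_0Z_0h_k(\xi_0)]|\le2^{k/2}\sqrt k\,\bigl(\sqrt{L/M}+3\varepsilon^{1/3}\bigr).
\]
Finally, let $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Let $\xi_0\in H(X)$ have norm one, and let $\xi_n$ be its shifts. Approximating $\xi_0$ by finite linear combinations of the $X_n$ shows that $\xi$ is a mixing Gaussian sequence and that $(\xi,Z)$ is stationary. By Lemma~\ref{lem:stationary} with $b_n=1$, the variable $\E[Z_0\mid X]$ is orthogonal to $h_k(\xi_0)$ for every $k\ne1$. It therefore lies in the first chaos $H(X)$. Equation~\eqref{eq:bussgang} follows by applying the classical identity to the jointly normal variables $\E[Z_0\mid X]$ and $X_0$.
\end{proof}

\section{The proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{sec:recovery}

We realize $X$ as the coordinate process on $\R^\Z$ and write $Uf=f\circ T$ and $H=H(X)$. For an output $Y_n=g(T^nX)$, let $L^2(Y)$ be the space of square integrable functions of $Y$. It is invariant under $U$ and $U^{-1}$, so $\E[\,\cdot\mid Y]$ commutes with $U$.

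Let $\tilde X$ be a copy of $X$ drawn from its conditional law given $Y$, conditionally independently of $X$. Then $(\tilde X,Y)$ has the law of $(X,Y)$, and
\begin{equation}\label{eq:resample}
 \E[f(\tilde X)\mid X]=\E[f(X)\mid Y]\qquad\text{for }f\in L^2 .
\end{equation}
In particular, the pair $(X,\tilde X)$ is stationary.

\subsection{Mixing sequences}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Theorem~\ref{thm:coupling} with $Z=\tilde X^\s$. By \eqref{eq:resample}, the variable $m=\E[X_0^\s\mid Y]$ belongs to $H$.

(a) The closed subspace $H\cap L^2(Y)$ is invariant under $U$ and $U^{-1}$. By the spectral theorem it equals $H(X^{E'})$ for some symmetric Borel set $E'$. It contains $m$ and is orthogonal to $X^\s_0-m$. Hence $m$ is the projection of $X_0^\s$ onto this subspace, that is, $m=X_0^{E'\cap S}$.

(b) Suppose that $\E[X_0\mid Y]\neq0$. Then there is a bounded function $F$ of finitely many $Y_n$ with $\E[X_0F]\ne0$. It is a function of $X_{-p},\dots,X_p$ for some $p$. Every element of $H$ that is orthogonal to these variables is independent of $F$. So the projection of $F$ onto $H$ is a nonzero combination $\zeta=\sum_{|j|\le p}c_jX_j$.

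The polynomial $\sum_jc_je^{ijx}$ has finitely many zeros, and $\mu$ has no atoms. Hence the shifts $U^n\zeta$ span $H$. The residual $R=X^\s_0-m$ lies in $H$ and is orthogonal to $L^2(Y)$, so $\E[R\,U^n\zeta]=\E[R\,U^nF]=0$ for all $n$. Thus $R=0$.
\end{proof}

\subsection{Ergodic sequences}

Now assume only that $\mu$ has no atoms. A nonconstant monotone $g$ has a superlevel set that is a half-line. It is therefore enough to prove the first assertion of Theorem~\ref{thm:main} for
\[
 Y_n=1_{\{X_n>u\}},\qquad u\in\R\text{ fixed}.
\]
Let $H_1=H\cap L^2(Y)$, and let $H_0$ be its orthogonal complement in $H$. Both spaces are invariant under $U$ and $U^{-1}$. Write
\[
 X_n=A_n+V_n\qquad\text{with }A_n\in H_1,\ V_n\in H_0 .
\]
Thus $Y$ determines $A$, the sequence $V$ is independent of $H_1$, and the $V_n$ span $H_0$. We will show that $V$ is mixing. The argument uses weak limits of powers of the shift, which are a standard tool for Gaussian systems.

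\begin{lem}\label{lem:weak}
If $X_{n_j}\to\xi$ weakly in $H$ and $\|\xi\|_2<1$, then $\xi\in H_1$.
\end{lem}

\begin{proof}
Let $\Phi$ be the standard normal distribution function, and put $s=(1-\|\xi\|_2^2)^{1/2}$. For $\eta\in H$, let $w_\eta=\exp(\eta-\|\eta\|_2^2/2)$. Weighting by $w_\eta$ shifts the mean of each $\zeta\in H$ by $\E[\zeta\eta]$. Therefore
\[
 \E[Y_{n_j}w_\eta]=\Phi\bigl(\E[X_{n_j}\eta]-u\bigr)\longrightarrow\Phi\bigl(\E[\xi\eta]-u\bigr)=\E\Bigl[\Phi\Bigl(\frac{\xi-u}s\Bigr)w_\eta\Bigr].
\]
The $w_\eta$ span a dense subspace of $L^2$, so $Y_{n_j}$ converges weakly to $\Phi((\xi-u)/s)$. This limit lies in $L^2(Y)$. Since $\Phi$ is injective, $\xi$ is a function of $Y$.
\end{proof}

\begin{lem}\label{lem:mixing}
We have $\E[V_nV_0]\to0$ as $n\to\infty$.
\end{lem}

\begin{proof}
Suppose not. Since $\E[V_nV_0]=\E[X_nV_0]$, there are $n_j\to\infty$ such that $X_{n_j}$ converges weakly to some $\xi$ with $\E[\xi V_0]\ne0$. Then $\xi\notin H_1$. By Lemma~\ref{lem:weak} we have $\|\xi\|_2=1$, so the convergence holds in norm. Taking differences of the $n_j$ gives
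\begin{equation}\label{eq:recurrent}
 \liminf_{n\to\infty}\|X_n-X_0\|_2=0 .
\end{equation}

Let $\delta=\|V_0\|_2/2>0$, which is half the distance from $X_0$ to $H_1$, and put
\[
 J=\{n\in\Z:\|X_n-X_0\|_2\le\delta\}.
\]
A weak limit of vectors $X_n$ with $n\in J$ lies within $\delta$ of $X_0$, hence outside $H_1$. By Lemma~\ref{lem:weak} it has norm one and is a limit in norm. Thus $\{X_n:n\in J\}$ is relatively compact.

We now repeat the proof of Weil's lemma on locally compact monothetic groups. By \eqref{eq:recurrent}, every $X_n$ is a limit of vectors $X_m$ with $m>0$. By compactness there are positive integers $m_1,\dots,m_q$ such that each $n\in J$ satisfies $\|X_n-X_{m_i}\|_2\le\delta$ for some $i$. This inequality says that $n-m_i\in J$. Starting from $0\in J$, we obtain a strictly decreasing infinite sequence in $J$ with bounded gaps. Since $J=-J$, finitely many translates of $J$ cover $\Z$. Hence $\{X_n:n\in\Z\}$ is relatively compact.

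Cover this set by finitely many balls of radius $1$, with centers $X_{j_1},\dots,X_{j_p}$. For every $n$ we then have $r(n-j_i)\ge1/2$ for some $i$. This contradicts Wiener's theorem, by which $\frac1N\sum_{n=1}^Nr(n)^2\to0$ when $\mu$ has no atoms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $V_0=0$, then $Y$ determines all of $X$. Assume therefore that $V_0\neq0$. Let $Z_n$ be the projection of $X_n^\s$ onto $H_0$. This projection commutes with $U$, so $Z$ is a Gaussian sequence whose spectral measure is at most $\mu_\s$. Since $X_0^\s-Z_0\in H_1$, it suffices to show that
\[
 R:=Z_0-\E[Z_0\mid Y]
\]
vanishes.

Let $\mathcal B=\sigma(H_1)$. Take a $\mathcal B$-measurable $b_0$ with $|b_0|\le1$ and a unit vector $\xi_0\in H_0$, and put
\[
 b_n=U^nb_0,\qquad\xi_n=U^n\xi_0,\qquad\tilde Z_n=Z_n(\tilde X).
\]
The triple $(b,\xi,\tilde Z)$ is stationary, and $\xi$ is mixing by Lemma~\ref{lem:mixing}. The sequence $b$ is independent of $\xi$ and of $Z$. It is also a function of $Y$, so $(b,\tilde Z)$ has the law of $(b,Z)$. Hence $b$ is independent of $\tilde Z$. Lemma~\ref{lem:stationary} and \eqref{eq:resample} now give
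\[
 \E\bigl[\E[Z_0\mid Y]\,b_0\,h_k(\xi_0)\bigr]=0\qquad\text{for }k\ne1 .
\]
Since $L^2(\sigma(X))=L^2(\mathcal B)\otimes L^2(\sigma(H_0))$, it follows that $\E[Z_0\mid Y]$, and with it $R$, belongs to $L^2(\mathcal B)\otimes H_0$. For an orthonormal basis $(\eta_j)$ of $H_0$, we can thus write
\[
 R=\sum_j\rho_j\eta_j,\qquad\rho_j\in L^2(\mathcal B),\qquad\sum_j\E\rho_j^2<\infty .
\]

Let $\phi$ be the density of $V_0$. Given $\mathcal B$, the output $Y_n$ is the indicator of $V_n>u-A_n$, with a known threshold. The classical Bussgang identity gives $\E[\eta_jY_n\mid\mathcal B]=\E[\eta_jV_n]\,\phi(u-A_n)$. Since $\mathcal B\subset\sigma(Y)$ up to null sets and $\E[R\mid Y]=0$, we obtain
\[
 0=\E[RY_n\mid\mathcal B]=\phi(u-A_n)\sum_j\rho_j\,\E[\eta_jV_n]\qquad\text{for all }n\in\Z .
\]
The density $\phi$ is strictly positive. So for almost every $\omega$, the vector $\sum_j\rho_j(\omega)\eta_j\in H_0$ is orthogonal to all $V_n$ and is therefore zero. Hence $R=0$, and $Y$ determines $X^\s$.

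If $\mu$ is singular, then $X=X^\s$, so the signs determine $X$. Conversely, if the signs determine $X$, then $X$ has entropy at most $\log2$, and $\mu$ is singular by (E1).
\end{proof}

\end{document}
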